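\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{\textbf{Control variates for the empirical Moment Generating Function: a short proof of the extremal limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Bocquet-Nouaille, Morio, Bobbia and Naveau determined how much variance a control variate removes from an empirical Moment Generating Function at large arguments. Their theorem is proved here by comparing Laplace transforms with one another, without finding an asymptotic equivalent for any of them.
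\vspace{15pt}

\section{Introduction}\label{sec:intro}
The Moment Generating Function (MGF) $M(u)=\E[\exp(uT)]$ of a random variable $T$ is hard to estimate when $u$ is large, because a few observations then dominate the empirical mean. If the \emph{target} $T$ is observed together with a \emph{source} $S$, a control variate can remove a fraction of the variance equal to the squared correlation between $\exp(uT)$ and $\exp(uS)$.

\citet{BMBN} used Extreme Value Theory to find the limit of this fraction for variables with finite upper endpoints. Their proof, the only one we know of, derives asymptotic equivalents for the MGFs of $T$, $S$ and $T+S$ and substitutes them into the correlation. These equivalents are instances of the Abelian half of Karamata's theorem \citep[Section 1.7]{BGT}. They involve a passage to the limit under an integral, which needs a uniform bound on slowly varying functions, and they produce Gamma factors that cancel at the end. Asymptotic independence requires a second computation. For Dirichlet expectations, \citet{Lee} also obtains a limiting squared correlation from explicit equivalents, by Laplace's method.

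In this note we show that the equivalents can be dispensed with. We write the squared correlation as the product of two regression slopes. Up to a vanishing error, each slope depends only on \emph{ratios} of Laplace transforms, and such a ratio has the same limit as the ratio of the underlying distribution functions. This last fact follows from one inequality and has nothing to do with regular variation. All cases of the theorem are then read from a single formula, and no theorem on regularly varying functions is used.

The ingredients are classical. The factorisation into slopes is a textbook identity, and Lemma~\ref{lem:ratio} is the Laplace transform version of Ces\`aro's comparison theorem for power series \citep[see][]{Hardy}. The limits, and the use of distances to the endpoints, are due to \citet{BMBN}. Our contribution is the shorter argument.

Section~\ref{sec:cv} recalls the estimators and Section~\ref{sec:asymp} states the results. Section~\ref{sec:ex} examines the hypotheses on examples. The proofs are in Appendix~\ref{sec:proofs}.

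\section{Variance reduction with control variates}\label{sec:cv}
Put $\tilde T(u)=\exp(uT)$, $\tilde S(u)=\exp(uS)$ and $G(u)=\E[\tilde S(u)]$. Given $n$ i.i.d.\ copies of $(T,S)$, let $\widehat M_n(u)$ and $\widehat G_n(u)$ be the empirical means of $\tilde T(u)$ and $\tilde S(u)$. When $m$ further independent copies of $S$ are available, $\widehat G_{n+m}(u)$ denotes the mean over all source observations.

\begin{defin}[Exact and approximate control variates MGF estimators]\label{def:cv}
With the coefficient $w_{opt}(u)=\cov(\tilde T(u),\tilde S(u))/\var(\tilde S(u))$, set
\begin{align*}
\widehat M^{CV}_n(u)&=\widehat M_n(u)+w_{opt}(u)\big(G(u)-\widehat G_n(u)\big),\\
\widehat M^{ACV}_n(u)&=\widehat M_n(u)+w_{opt}(u)\big(\widehat G_{n+m}(u)-\widehat G_n(u)\big).
\end{align*}
\end{defin}

Both estimators are unbiased. Their variances are that of $\widehat M_n(u)$ multiplied by $1-\rho(u)^2$ and by $1-\frac{m}{n+m}\rho(u)^2$ respectively \citep{AG,GGEJ}, where
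\[
\rho(u)=\corr\big(\tilde T(u),\tilde S(u)\big).
\]

\section{Extremal behaviour of the estimators}\label{sec:asymp}
Suppose that $T$ and $S$ have finite upper endpoints $t^*$ and $s^*$, and let
\[
X=t^*-T,\qquad Y=s^*-S.
\]
For a random variable $V\geq0$, write $F_V(x)=\Prob(V<x)$. The marginal condition of \citet{BMBN} is that, as $u\to+\infty$,
\begin{equation}\label{eq:RV}
F_X(1/u)\sim u^{1/\gamma^T}L_T(u)\quad\text{and}\quad F_Y(1/u)\sim u^{1/\gamma^S}L_S(u),
\end{equation}
with $L_T,L_S$ slowly varying and with negative Extreme Value Indices (EVIs) $\gamma^T,\gamma^S$. Their joint condition is multivariate regular variation of $(1/X,1/Y)$, with scaling function $g$ and limit measure $\nu$, applied to the set $B=\{(x,y)\in(0,\infty)^2: 1/x+1/y<1\}$. Since $(1/(uX),1/(uY))\in B$ means $X+Y<1/u$, it reads
\begin{equation}\label{eq:MRV}
\lim_{u\to+\infty}\frac{F_{X+Y}(1/u)}{g(u)}=\nu(B).
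\end{equation}
When $\gamma^T=\gamma^S$, the scale of $g$ enters through the constants
\begin{equation}\label{eq:scale}
\begin{gathered}
c_T=\lim_{u\to+\infty}\frac{F_X(1/u)}{g(u)},\qquad c_S=\lim_{u\to+\infty}\frac{F_Y(1/u)}{g(u)},\\
\text{which are finite, not both zero, and both positive if }\nu\big((0,\infty)^2\big)>0.
\end{gathered}
\end{equation}
The original statement leaves this scale implicit, and \eqref{eq:scale} only spells it out. It follows from the usual definition of multivariate regular variation, whatever $L_T$ and $L_S$ are (Section~\ref{sec:constants}). It also holds in the setting of the original proof, which assumes $L_T\to c_T>0$ and $L_S\to c_S>0$ and computes with $g(u)=u^{1/\gamma^T}$. If $g$ were allowed to be unrelated to the margins, the statement would be false (Section~\ref{sec:ex}).

\subsection{Extremal correlation}
The following is Theorem 1 of \citet{BMBN}.

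\begin{theorem}\label{th:corr}
Under the above conditions, if $\gamma^T=\gamma^S$ and $\nu((0,\infty)^2)>0$, then
\begin{equation}\label{eq:corr}
\lim_{u\to+\infty}\big(1-\rho(u)^2\big)=1-\frac{\nu(B)^2}{c_Tc_S}\,2^{-2/\gamma^T}.
\end{equation}
If $\gamma^T\neq\gamma^S$ or $\nu((0,\infty)^2)=0$, the limit equals $1$.
\end{theorem}

The proof is in Section~\ref{sec:proof_corr}. It does not require $L_T$ or $L_S$ to converge. For unequal EVIs it uses only \eqref{eq:RV}, so that conclusion holds under any dependence between $T$ and $S$.

\subsection{Extremal optimal coefficient}
The coefficient $w_{opt}(u)$ is one of the two regression slopes. Theorem 2 of \citet{BMBN}, which concerns the regime where variance reduction persists, is therefore a by-product.

\begin{theorem}\label{th:coef}
Under the same conditions, if $\gamma^T=\gamma^S$ and $\nu(B)>0$, then
\[
\lim_{u\to+\infty}w_{opt}(u)=
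\begin{cases}
+\infty&\text{if }t^*>s^*;\\
2^{-1/\gamma^S}\nu(B)/c_S&\text{if }t^*=s^*;\\
0&\text{if }t^*<s^*.
\end{cases}
\]
\end{theorem}

The proof is in Section~\ref{sec:proof_coef}. A limit measure of multivariate regular variation is homogeneous, and the sets $B/k$, $k\geq1$, cover $(0,\infty)^2$. For such a measure, $\nu(B)>0$ is thus equivalent to $\nu((0,\infty)^2)>0$.

\section{Examples}\label{sec:ex}
Two examples show that $g$ must be tied to the margins. First let $X$ and $Y$ be independent and uniform on $(0,1)$, and take $g(u)=u^{-2}$. Both EVIs equal $-1$, and \eqref{eq:MRV} holds with $\nu(dx,dy)=x^{-2}y^{-2}\,dx\,dy$ and $\nu(B)=1/2$. Yet $\rho(u)=0$, so \eqref{eq:corr} fails for all positive constants $c_T,c_S$. Next let $X=Y$ be uniform and take $g(u)=u^{-1/2}$. Then \eqref{eq:MRV} holds with $\nu=0$, although $\rho(u)=1$. The usual definition of multivariate regular variation excludes both choices of $g$.

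A third example shows that the proof does not rely on Karamata's equivalents even implicitly. From \eqref{eq:RV} it uses only the limits of $F_X(x/2)/F_X(x)$ and $F_Y(x/2)/F_Y(x)$ as $x\downarrow0$. Let $\Prob(X=2^{-k})=2^{-k}$ for $k\geq1$. By an independent coin toss, set $Y=X$ with probability $\theta\in(0,1)$ and $Y=1$ otherwise. For $0<x\leq1$,
\[
F_X(x/2)=\tfrac12F_X(x),\qquad F_Y(x)=\theta F_X(x),\qquad F_{X+Y}(x)=\tfrac{\theta}{2}F_X(x).
\]
The proof applies with $g(u)=F_X(1/u)$ and $\gamma^T=\gamma^S=-1$, and gives $\rho(u)^2\to\theta$. Here $\E[e^{-uX}]$ is not equivalent to any constant multiple of $F_X(1/u)$, since the former is continuous and the latter drops by half at every power of two.

\section{Discussion}\label{sec:conclu}
The argument explains the form of \eqref{eq:corr}. The factors $\nu(B)/c_T$ and $\nu(B)/c_S$ are the limits, as $x\downarrow0$, of $\Prob(X+Y<x\mid X<x)$ and $\Prob(X+Y<x\mid Y<x)$. The power of two appears because a second moment replaces $X$ by $2X$ and $Y$ by $2Y$. Unequal EVIs and asymptotic independence destroy the variance reduction for the same reason: one of the two conditional probabilities tends to zero.

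\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

\subsection{The constants $c_T$ and $c_S$}\label{sec:constants}
We check that \eqref{eq:scale} follows from the usual definition of multivariate regular variation \citep[see][]{HL}. In that definition, $\nu$ is a non-zero measure on $[0,\infty)^2\setminus\{0\}$, finite on sets bounded away from the origin, and $\Prob((1/X,1/Y)\in uA)/g(u)\to\nu(A)$ for every such Borel set $A$ with $\nu(\partial A)=0$. For all but countably many $t>0$ we may take $A=\{x>t\}$, and \eqref{eq:RV} gives
\[
\frac{F_X(1/u)}{g(u)}\sim t^{-1/\gamma^T}\,\frac{F_X(1/(tu))}{g(u)}\longrightarrow t^{-1/\gamma^T}\nu(\{x>t\}).
\]
So $c_T$ exists, is finite, and is positive exactly when $\nu(\{x>0\})>0$. The same holds for $c_S$ and $\{y>0\}$, which gives \eqref{eq:scale}.

\subsection{Ratio of two Laplace transforms}
For a random variable $V\geq0$, let $\phi_V(u)=\E[e^{-uV}]$.

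\begin{lemma}\label{lem:ratio}
Let $V,W\geq0$ be random variables with $F_W(x)>0$ for all $x>0$. If $F_V(x)/F_W(x)\to c\in[0,\infty)$ as $x\downarrow0$, then $\phi_V(u)/\phi_W(u)\to c$ as $u\to+\infty$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\phi_V(u)=\int_0^\infty ue^{-ux}F_V(x)\,dx$, and likewise for $W$. Given $\varepsilon>0$, choose $\delta>0$ such that $|F_V-cF_W|\leq\varepsilon F_W$ on $(0,\delta]$. Splitting the integral at $\delta$ gives
\[
|\phi_V(u)-c\,\phi_W(u)|\leq\varepsilon\,\phi_W(u)+(1+c)e^{-u\delta}.
\]
The last term is $o(\phi_W(u))$, because $\phi_W(u)\geq e^{-u\delta/2}F_W(\delta/2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:corr}: limit of the correlation}\label{sec:proof_corr}
Ratios of the functions $F$ are taken as $x\downarrow0$, and those of the functions $\phi$ as $u\to+\infty$.

By \eqref{eq:RV}, $F_X$ and $F_Y$ are positive on $(0,\infty)$ and tend to $0$ at $0$. Hence $X,Y>0$ almost surely and $\phi_X,\phi_Y\to0$. Also $F_{2Y}(x)/F_Y(x)=F_Y(x/2)/F_Y(x)\to2^{1/\gamma^S}$, so $\phi_{2Y}/\phi_Y\to2^{1/\gamma^S}$ by Lemma~\ref{lem:ratio}. Since $0\leq\phi_{X+Y}/\phi_Y\leq1$,
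\begin{equation}\label{eq:slope}
\frac{\cov(e^{-uX},e^{-uY})}{\var(e^{-uY})}
=\frac{\phi_{X+Y}/\phi_Y-\phi_X}{\phi_{2Y}/\phi_Y-\phi_Y}
=2^{-1/\gamma^S}\,\frac{\phi_{X+Y}}{\phi_Y}+o(1).
\end{equation}
Multiply this by the same formula with $X$ and $Y$ exchanged. As $\tilde T(u)$ and $\tilde S(u)$ are positive multiples of $e^{-uX}$ and $e^{-uY}$, we obtain
\begin{equation}\label{eq:product}
\rho(u)^2=2^{-1/\gamma^T-1/\gamma^S}\cdot\frac{\phi_{X+Y}}{\phi_X}\cdot\frac{\phi_{X+Y}}{\phi_Y}+o(1).
\end{equation}
Both ratios lie in $[0,1]$, so $\rho(u)\to0$ as soon as one of them tends to $0$.

\medskip\noindent\emph{Equal EVIs.}
By \eqref{eq:MRV}, \eqref{eq:scale} and Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:limits}
\frac{\phi_{X+Y}}{\phi_X}\to\frac{\nu(B)}{c_T}\quad\text{if }c_T>0,
\qquad
\frac{\phi_{X+Y}}{\phi_Y}\to\frac{\nu(B)}{c_S}\quad\text{if }c_S>0.
\end{equation}
If $\nu((0,\infty)^2)>0$, both limits apply and \eqref{eq:product} gives \eqref{eq:corr}. If $\nu((0,\infty)^2)=0$, at least one applies and $\nu(B)=0$, so $\rho(u)\to0$.

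\medskip\noindent\emph{Unequal EVIs.}
By symmetry, assume $1/\gamma^T<1/\gamma^S$. For $2^{-k-1}\leq x\leq2^{-k}$,
\[
\frac{F_{X+Y}(x)}{F_Y(x)}\leq\frac{F_X(2^{-k})}{F_Y(2^{-k-1})}.
\]
The right side tends to $0$ as $k\to\infty$, since the ratio of its consecutive terms tends to $2^{1/\gamma^T-1/\gamma^S}<1$. Lemma~\ref{lem:ratio} gives $\phi_{X+Y}/\phi_Y\to0$, so $\rho(u)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:coef}: limit of the coefficient}\label{sec:proof_coef}
The left side of \eqref{eq:slope} equals $e^{-u(t^*-s^*)}w_{opt}(u)$. By \eqref{eq:limits} it tends to $2^{-1/\gamma^S}\nu(B)/c_S>0$, and the three cases follow. \qed

\end{document}
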